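# Tuning Pure-DP Algorithms under Concentrated Privacy: The Exact Threshold and the Optimal Number of Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Returning the best of a random number of runs of an $\varepsilon$-differentially private algorithm is the standard way to tune hyperparameters privately. The known guarantees at least double $\varepsilon$, and at constant privacy overhead they need $\mathrm{poly}(1/\beta)$ runs to reach failure probability $\beta$. We determine how far both costs can be lowered when the tuner's privacy is measured by zero-concentrated differential privacy (zCDP). Tuning can satisfy $\frac12\varepsilon^2$-zCDP, the standard guarantee for a *single* run. If one run succeeds with probability $p$, the optimal expected number of runs at this privacy level is
$$\Theta\Big(p^{-1}\log(1/\beta)\,e^{\sqrt{2\log(1/\beta)}}\Big).$$
More generally, we find the exact zCDP threshold below which reliable tuning is impossible, and the optimal number of runs at every level above it. Our lower bounds hold for all black-box tuners, including those that stop adaptively or call the base algorithm on other datasets.

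## 1 Introduction

Models trained on personal data can expose that data, and differential privacy (DP) is the standard remedy. A private training algorithm is seldom run only once. It is run with many hyperparameter settings and the best result is kept, so the privacy guarantee must cover the whole search.

Papernot and Steinke (2022), building on Liu and Talwar (2019), showed that a random number of runs makes this affordable. Suppose that each run is $\varepsilon$-DP and is good with probability $p$. If the number of runs is truncated negative binomial with shape $\eta$, the best run is $(2+\eta)\varepsilon$-DP. For fixed $\eta>0$, on the order of $p^{-1}\beta^{-1/\eta}$ runs find a good output with probability $1-\beta$.

Two costs remain: the privacy parameter doubles, and the runtime is polynomial in $1/\beta$. Under pure DP neither can be removed (Liu and Talwar, 2019; Talwar, 2024). But a tuned model is often one release among many. The total privacy loss is then governed by Rényi divergences, and doubling a small $\varepsilon$ quadruples the budget spent.

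*How far can the two costs be lowered when privacy is measured in this way?* We answer this with matching upper and lower bounds.

### 1.1 Our Contributions

- **Tuning fits within the standard zCDP budget of one run.** If the number of runs is Poisson with a log-normal mean of log-variance $8/3$, the best run is $\frac12\varepsilon^2$-zCDP. This holds for every $\varepsilon$ and every expected number of runs.

- **We find the exact limit on privacy.** We determine the optimal Rényi guarantee of reliable tuning at every order. For zCDP the limit is
$$\rho_*(\varepsilon)=\varepsilon\coth\varepsilon-1+\log\frac{\sinh\varepsilon}{\varepsilon}=\frac{\varepsilon^2}{2}-\frac{\varepsilon^4}{36}+O(\varepsilon^6).$$
At $\varepsilon=1$, the tight zCDP parameter is $0.462$ for one run and $0.474$ for tuning. The tight conversion of a $2\varepsilon$-DP guarantee gives $1.523$.

- **We find the optimal number of runs.** For every $\rho>\rho_*$ we determine it up to a constant factor. It grows more slowly than any power of $1/\beta$. At $\rho=\rho_*$ it jumps to $p^{-1}\exp(\Theta(\beta^{-1/2}))$.

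### 1.2 Background and Related Work

An algorithm is $\varepsilon$-DP if its output distributions on neighbouring datasets have likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$. For $\lambda>1$, let
$$D_\lambda(P'\|P)=\frac1{\lambda-1}\log\int (dP'/dP)^\lambda\,dP,$$
and let $D_1$ be the KL divergence. An algorithm is $(\lambda,\varepsilon')$-RDP if $D_\lambda\le\varepsilon'$ on all neighbouring datasets (Mironov, 2017). It is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$. Every $\varepsilon$-DP algorithm is $\frac12\varepsilon^2$-zCDP (Bun and Steinke, 2016), and the tight constant is $\varepsilon\tanh(\varepsilon/2)$ (Steinke, 2024).

Koskela et al. (2024) and Xiang et al. (2024) sharpen the analysis of random repetition using privacy profiles and $f$-DP. Ghazi et al. (2025) give ex-post guarantees. Cohen and Lyu (2023) obtain advanced composition over selected runs, with a constant-factor overhead per run. To our knowledge, no earlier bound reaches the single-run zCDP parameter.

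Our algorithm hides a random sampling rate, which is an established idea. Cohen et al. (2023) hide a random pass probability, and Chaturvedi et al. (2026) randomize a Poisson mean for private testing. A log-normal mean is the analogue of the Gaussian threshold that Zhu and Wang (2020) use in the sparse vector technique. Those analyses shift the hidden variable by the full sensitivity. Our shift depends on the Rényi order and is much smaller at low orders.

The closest lower bound is due to Talwar (2024). His Rényi version, applied at an order near $\log(T)/\varepsilon$, implies that a tuner with constant zCDP overhead needs $T\ge\exp(\Omega(\sqrt{\log(1/\beta)}))$ runs. We determine the constant in this exponent and the lower-order factor, and give a matching algorithm. We borrow his device of making the base algorithm useless away from a hidden dataset. The tightness examples in Appendices D.1–D.3 of Papernot and Steinke, and in Xiang et al., concern particular tuners.

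The constant $\rho_*$ has appeared before, for *bounded range* mechanisms (Durfee and Rogers, 2019). It is their worst-case KL divergence (Dong et al., 2020) and their tight zCDP parameter (Harrison and Manurangsi, 2025). Our contribution is to show that it is also the threshold for tuning.

## 2 Motivation

Suppose that the set $S$ of good outputs is known in advance, and that we rerun the base algorithm until it lands in $S$. Conditioning on $S$ multiplies every likelihood ratio by the same constant. The privacy loss, which lay in $[-\varepsilon,\varepsilon]$, now lies in $[\xi-\varepsilon,\xi+\varepsilon]$ for some $|\xi|\le\varepsilon$.

Pure DP pays for the position of this interval, which explains the factor of two. Concentrated DP can be bounded by its width alone: width $2\varepsilon$ implies $\frac12\varepsilon^2$-zCDP (Cesar and Rogers, 2021).

This procedure does not solve the tuning problem. It needs to know which scores are attainable, and its runtime has no uniform bound. When we return the best of several runs instead, each output is reweighted by a different factor, and the interval does widen. We show that the single-run guarantee can nevertheless be kept.

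## 3 Our Results

### 3.1 Problem Formulation

Following Papernot and Steinke, we fold the random choice of hyperparameters into one base algorithm $Q$. Each output of $Q$ carries a real score. Fix $\varepsilon>0$.

**Definition 1 (Tuner).** A *$(p,\beta,T)$-tuner* is an oracle algorithm $A$, defined for all dataset sizes and output spaces. Given a dataset $x$, it calls $Q$ adaptively on any datasets it likes, and returns one of the answers or $\bot$. For every $\varepsilon$-DP $Q$ and every $x$:

1. The expected number of calls is at most $T<\infty$.
2. For every $s$, if $Q(x)$ has score at least $s$ with probability at least $p$, then $A^Q(x)$ has score at least $s$ with probability at least $1-\beta$.

The tuner is $\rho$-zCDP, or $(\lambda,\varepsilon')$-RDP, if $A^Q$ has that property for every $\varepsilon$-DP $Q$.

With $m$ equally likely hyperparameter settings, $p=1/(2m)$ suffices to match the median score of the best setting. We assume throughout that
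$$0<p\le e^{-\varepsilon}/20,\qquad 0<\beta\le 1/2.$$
Let $T^*$ be the infimum of $T$ over all $\rho$-zCDP $(p,\beta,T)$-tuners, with $T^*=\infty$ if there are none.

### 3.2 Strawman approach: a Poisson number of runs with a fixed mean

The best of $\mathrm{Poisson}(\mu)$ runs meets the utility requirement with $\mu=p^{-1}\log(1/\beta)$. Its privacy, however, degrades with $\mu$. Take a base algorithm with two scores, whose higher score has probability $1/2$ on one dataset and $e^{-\varepsilon}/2$ on a neighbour. The tuner misses that score with probability $e^{-\mu/2}$ or $e^{-\mu e^{-\varepsilon}/2}$, respectively. By Lemma 8, this forces $\rho\ge\frac\mu2(1-e^{-\varepsilon/2})^2$.

### 3.3 Our algorithm

Fix $\mu>0$ and a real random variable $Y$ with a density. The algorithm $A_{\mu,Y}$ draws $Y$ and then draws
$$K\sim\mathrm{Poisson}(\mu e^{-Y}).$$
It runs $Q(x)$ independently $K$ times and returns the output with the highest score, breaking ties at random. If $K=0$ it returns $\bot$. Neither $Y$ nor $K$ is released.

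### 3.4 Main Results

**Theorem 2 (Main Result).** Fix $\varepsilon,\rho>0$. Write $\sigma=\varepsilon/\sqrt{2\rho}$, $L=\log(1/\beta)$ and $\rho_*=\rho_*(\varepsilon)$.

- (a) If $\rho>\rho_*$, then $T^*=\Theta\big(p^{-1}L^{\sigma^2}e^{\sigma\sqrt{2L}}\big)$.
- (b) If $\rho=\rho_*$, then $T^*=p^{-1}\exp\big(\Theta(\beta^{-1/2})\big)$ for all sufficiently small $\beta$.
- (c) If $\rho<\rho_*$, then $T^*=\infty$ for all $\beta\le1-\rho/\rho_*$.

The implied constants depend only on $\varepsilon$ and $\rho$. The upper bounds are attained by returning the best of a random, data-independent number of runs.

So above the threshold, adaptive stopping and calls on other datasets save at most a constant factor over random repetition. The following case is of most interest.

**Corollary 3 (Tuning at the price of one run).** If $\varepsilon\le1$ and $\rho=\frac12\varepsilon^2$, then $T^*=\Theta\big(p^{-1}Le^{\sqrt{2L}}\big)$ with absolute constants.

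To treat individual Rényi orders, let $\Psi(v)=\log(\sinh(v)/v)$. For $\lambda>1$ define
$$\xi_\lambda=\Psi(\lambda\varepsilon)-\Psi((\lambda-1)\varepsilon),\qquad
B_\lambda=\frac{\lambda\Psi(\lambda\varepsilon)-(\lambda-1)\Psi((\lambda-1)\varepsilon)-\Psi(\varepsilon)}{\lambda-1}.$$

**Theorem 4 (Log-normal mean).** Let $Y$ be Gaussian with variance $v$. For all $\mu,\varepsilon>0$ and $\lambda>1$, the algorithm $A_{\mu,Y}$ is $\big(\lambda,\,B_\lambda+\lambda\xi_\lambda^2/(2v)\big)$-RDP. If $v\ge8/3$, it is $\frac12\varepsilon^2$-zCDP.

**Theorem 5 (Lower bound at every order).** If a $(p,\beta,T)$-tuner is $(\lambda,\varepsilon')$-RDP, then
$$\varepsilon'\ \ge\ (1-\beta)B_\lambda+\frac18\left(2+\frac{\log(8pT)}{\xi_\lambda}\right)^{-2}.$$

For any $v$, a large enough $\mu$ meets any utility target. Hence the best Rényi guarantee of order $\lambda$ tends to exactly $B_\lambda$ as $\beta\to0$.

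### 3.5 Generic Bounds

All our privacy guarantees come from one lemma. A random variable inside a divergence stands for its law.

**Lemma 6 (Generic upper bound).** For every $\varepsilon$-DP base algorithm, all neighbours $x,x'$ and all $\lambda>1$,
$$D_\lambda\big(A_{\mu,Y}(x')\,\|\,A_{\mu,Y}(x)\big)\le B_\lambda+D_\lambda(Y\,\|\,Y-\xi_\lambda).$$

When $\lambda\varepsilon$ is small, $\xi_\lambda\approx(2\lambda-1)\varepsilon^2/6$. For smooth $Y$, the second term is therefore of fourth order in $\varepsilon$. That is small enough to fit in the gap between $B_\lambda$ and $\lambda\varepsilon^2/2$.

Both lower bounds also come from one lemma. It says that an output can carry a hidden label, which the tuner cannot read and so passes on unchanged.

**Lemma 7 (Generic lower bound).** Fix a $(p,\beta,T)$-tuner and a finite set $\mathcal S$ of scores. To each distribution $q$ on $\mathcal S$ one can assign a distribution $a_q$ on $\mathcal S\cup\{\bot\}$ with the following properties.

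- (a) $a_q(s)\le Tq(s)$ for all $s\in\mathcal S$.
- (b) If $q(\ge s)>p$, then $a_q(\ge s)\ge1-\beta$.
- (c) Let $P,P'$ be distributions on $\mathcal S\times\{0,1\}$ with $e^{-\varepsilon}P\le P'\le e^\varepsilon P$ and score marginals $q,q'$. Set $\hat P(s,b)=a_q(s)P(b\mid s)$ and $\hat P(\bot)=a_q(\bot)$, and define $\hat P'$ likewise. If the tuner is $(\lambda,\varepsilon')$-RDP, then $D_\lambda(\hat P'\|\hat P)\le\varepsilon'$ and $D_\lambda(\hat P\|\hat P')\le\varepsilon'$.

Parts (a) and (b), applied to a top score of mass just above $p$, give $pT\ge1/2$.

### 3.6 Utility and Runtime

By Poisson thinning, $A_{\mu,Y}$ is a $(p,\beta,T)$-tuner whenever
$$\mathbb E\big[\exp(-p\mu e^{-Y})\big]\le\beta\qquad\text{and}\qquad \mu\,\mathbb E[e^{-Y}]\le T.\tag{1}$$

Here is an informal account of the rate in Corollary 3. Suppose a certain score is returned with probability $e^{-z^2/2}$. On a neighbouring dataset, better scores may be $e^\varepsilon$ times as likely, while zCDP lets $z$ grow by at most $\varepsilon$. Raising the mass of better scores from $1/T$ to $p$ must take $z$ from about $0$ to $\sqrt{2L}$. This gives $\log(pT)\gtrsim\sqrt{2L}$.

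A rare hidden label on the returned output uses up a further $2\varepsilon$ of privacy loss. So $z$ can in fact grow only by about $\varepsilon(1-2/z)$ per step. Summing gives $\log(pT)\approx z+2\log z$ at $z=\sqrt{2L}$, which accounts for the factor $L$.

## 4 Conclusion

For pure-DP base algorithms, neither the doubling of $\varepsilon$ nor the polynomial dependence on $1/\beta$ persists under concentrated privacy. Reliable tuning is possible exactly when $\rho\ge\rho_*$, which exceeds the tight single-run parameter by $\varepsilon^4/72+O(\varepsilon^6)$. Above this threshold, random repetition with the right distribution is optimal up to a constant factor.

**Limitations.** The base algorithm must satisfy pure DP, so Gaussian DP-SGD is not covered. At orders above roughly $4/\varepsilon$, a pure guarantee near $2\varepsilon$ is stronger than $\frac12\varepsilon^2$-zCDP, so the privacy gain matters mainly under composition. The constants in Theorem 2 are not optimized, and part (b) is tight only up to a constant in the exponent. The lower bounds use the quantile requirement of Definition 1, with datasets and output spaces that are large compared with $T$.

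## A Further Background

### A.1 Rényi Divergences

We use the following standard facts (van Erven and Harremoës, 2014).

- $D_\lambda$ is nondecreasing in $\lambda$, is lower semicontinuous, and does not increase under postprocessing.
- $e^{(\lambda-1)D_\lambda}$ is jointly convex.
- $D_1(P'\|P)\ge\|\sqrt{P'}-\sqrt P\|_2^2$.
- Shifting a Gaussian of variance $v$ by $\xi$ gives $D_\lambda=\lambda\xi^2/(2v)$.

The next consequence is also standard.

**Lemma 8.** Suppose $D_\lambda(P\|P')\le\rho\lambda$ for all $\lambda>1$, and $P(E)\ge e^{-V}$ with $V>0$. Then $P'(E)\ge\exp\big(-(\sqrt V+\sqrt\rho)^2\big)$.

*Proof.* Postprocessing gives $P(E)^\lambda P'(E)^{1-\lambda}\le e^{\rho\lambda(\lambda-1)}$. Hence $\log(1/P'(E))\le\rho\lambda+\lambda V/(\lambda-1)$. Take $\lambda=1+\sqrt{V/\rho}$. ∎

### A.2 The Curve $B_\lambda$

Let $\psi(v)=\Psi'(v)=\coth v-1/v$. Since $\Psi$ is the cumulant generating function of the uniform law on $[-1,1]$, the function $\psi$ increases strictly from $0$ to $1$ on $(0,\infty)$. The ratio $\psi(v)/v=\sum_{k\ge1}2/(v^2+\pi^2k^2)$ is decreasing. Direct differentiation gives
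$$(v\Psi(v))''=v\,(1-\psi(v)^2),\qquad \rho_*(s)=(s\Psi(s))'=\int_0^s v\,(1-\psi(v)^2)\,dv.\tag{2}$$
In particular, $\rho_*(s)/s^2=\int_0^1v(1-\psi(sv)^2)\,dv$ is strictly decreasing and less than $1/2$.

**Lemma 9.** Let $\lambda>1$, $\xi=\xi_\lambda$ and $J=e^{(\lambda-1)B_\lambda}$.

- (a) We have $0<\xi<\varepsilon$, and $r^\lambda\le J\,(\lambda r-\lambda+1)$ for all $r\in[e^{\xi-\varepsilon},e^{\xi+\varepsilon}]$.
- (b) There are laws $H,H'$ on $\{0,1\}$ with $H'/H\in\{e^{\xi-\varepsilon},e^{\xi+\varepsilon}\}$ and $D_\lambda(H'\|H)=B_\lambda$. In particular, $0\le B_\lambda\le2\varepsilon$.
- (c) $B_\lambda\le\rho_*(\sqrt\lambda\,\varepsilon)\le\lambda\rho_*(\varepsilon)$, and $B_\lambda\to\rho_*(\varepsilon)$ as $\lambda\downarrow1$.
- (d) $B_\lambda+\frac3{16}\lambda\xi^2\le\frac12\lambda\varepsilon^2$.

*Proof.* Put $t=(\lambda-1)\varepsilon$.

(a) We have $\xi=\int_t^{t+\varepsilon}\psi\in(0,\varepsilon)$. Let $u=\sinh(\lambda\varepsilon)/\sinh\varepsilon$ and $w=\sinh(t)/\sinh\varepsilon$. The line $u\ell-w$ agrees with $\ell^\lambda$ at $\ell=e^{\pm\varepsilon}$, so by convexity it lies above $\ell^\lambda$ between these points. The definitions of $\xi$ and $B_\lambda$ give
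$$e^\xi=\frac{(\lambda-1)u}{\lambda w},\qquad J=\frac{e^{\lambda\xi}w}{\lambda-1}.$$
Substituting $r=e^\xi\ell$ proves the inequality, with equality at both endpoints.

(b) The interval in (a) contains $1$ in its interior. Choose $H$ so that a variable $r$ taking the two endpoint values has mean $1$, and set $H'=rH$. Equality in (a) gives $\mathbb E_H[r^\lambda]=J$.

(c) Let $V$ be the sum of independent uniform variables on $[0,t]$ and $[0,\varepsilon]$. Integrating the first identity in (2) over $[0,t]\times[0,\varepsilon]$ gives
$$B_\lambda=\varepsilon\,\mathbb E\big[V(1-\psi(V)^2)\big].\tag{3}$$
Letting $t\downarrow0$ gives the limit. The density of $V$ is at most $1/\varepsilon$. So (3) integrates the decreasing function $1-\psi(v)^2$ against a measure with density at most $v$ and total mass $\varepsilon\mathbb E V=\lambda\varepsilon^2/2$. Such an integral is largest when the density equals $v$ on $[0,\sqrt\lambda\,\varepsilon]$, where it equals $\rho_*(\sqrt\lambda\,\varepsilon)$. The second inequality holds because $\rho_*(s)/s^2$ is decreasing.

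(d) We have $\mathbb E V^3=(t+\varepsilon)(t^2+t\varepsilon+\varepsilon^2)/4\ge\frac3{16}(\lambda\varepsilon)^3$. Since $V\le\lambda\varepsilon$ and $\psi(v)/v$ is decreasing, (3) gives
$$\tfrac12\lambda\varepsilon^2-B_\lambda=\varepsilon\,\mathbb E[V\psi(V)^2]\ge\varepsilon\,\frac{\psi(\lambda\varepsilon)^2}{(\lambda\varepsilon)^2}\,\mathbb EV^3\ge\tfrac3{16}\lambda\big(\varepsilon\psi(\lambda\varepsilon)\big)^2\ge\tfrac3{16}\lambda\xi^2.\qquad∎$$

## B Proofs of the Upper Bounds

### B.1 Proof of the Generic Bound

*Proof of Lemma 6.* Append an independent uniform tie-breaker to every output. Let $\mathcal O$ be the resulting output space, and write $\succ o$ for the set of outputs that beat $o$. For a finite measure $\nu$ on $\mathcal O$ under which ties have measure zero, the best point of a Poisson process with intensity $\nu$ has law
$$\Pi_\nu(do)=e^{-\nu(\succ o)}\,\nu(do),\qquad \Pi_\nu(\bot)=e^{-\nu(\mathcal O)}.$$

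Let $\xi$ and $J$ be as in Lemma 9. For $\Lambda>0$, take $\nu'=\Lambda Q(x')$ and $\nu=\Lambda e^{-\xi}Q(x)$. Then $r=d\nu'/d\nu$ lies in $[e^{\xi-\varepsilon},e^{\xi+\varepsilon}]$. By Lemma 9(a),
$$\tilde\nu=\lambda\nu'-(\lambda-1)\nu=(\lambda r-\lambda+1)\,\nu$$
is a nonnegative measure, and $r^\lambda\nu\le J\tilde\nu$. Since $J\ge1$,
$$e^{(\lambda-1)D_\lambda(\Pi_{\nu'}\|\Pi_\nu)}=e^{-\tilde\nu(\mathcal O)}+\int e^{-\tilde\nu(\succ o)}\,r(o)^\lambda\,\nu(do)\le J\cdot\Pi_{\tilde\nu}(\mathcal O\cup\{\bot\})=J.$$

Now compare the pair $(Y,\text{output})$ on input $x'$ with the pair $(Y-\xi,\text{output})$ on input $x$. Given that the first coordinate is $y$, the outputs have laws $\Pi_{\nu'}$ and $\Pi_\nu$ with $\Lambda=\mu e^{-y}$. So the divergence between the pairs is at most $D_\lambda(Y\|Y-\xi)+B_\lambda$. Discarding the first coordinate and the tie-breaker is postprocessing. ∎

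### B.2 Proofs of the Distribution-specific Bounds

*Proof of Theorem 4.* Apply Lemma 6 and the Gaussian shift formula. If $v\ge8/3$, then $1/(2v)\le3/16$, and Lemma 9(d) finishes the proof. ∎

*Proof of the upper bounds in Theorem 2(a) and Corollary 3.* By Lemma 9, there is $\kappa>0$ such that
$$\rho\lambda-B_\lambda\ge\kappa\lambda\xi_\lambda^2\qquad\text{for all }\lambda>1.\tag{4}$$
We may take $\kappa=(\rho-\rho_*)/\varepsilon^2$ in general, and $\kappa=3/16$ when $\rho=\varepsilon^2/2$. All constants below depend only on $\sigma$, $\kappa$ and an upper bound for $\varepsilon$. They are therefore absolute in Corollary 3.

**The distribution.** Let
$$\zeta(y)=y-(2\sigma^2-1)\log y+2y^{-1/2}.$$
Fix a nondecreasing $C^1$ function $U$ that vanishes on $(-\infty,0]$ and equals $\zeta(y)^2/(2\sigma^2)$ for all large $y$. Then $U(y)\sim y^2/(2\sigma^2)$ and $U'(y)\sim y/\sigma^2$ as $y\to\infty$. For a constant $W\ge1+\varepsilon$ to be chosen, give $Y$ the density
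$$h(y)=Z^{-1}e^{-U(y)-U(-W-y)}.$$
This density is flat on $[-W,0]$, and $Z\ge W$.

Write $\xi=\xi_\lambda$ and $t=(\lambda-1)\varepsilon$. By Lemma 6, it suffices for privacy that
$$I:=\int h(y)^\lambda h(y+\xi)^{1-\lambda}\,dy\le e^{(\lambda-1)(\rho\lambda-B_\lambda)}.\tag{5}$$

**High orders.** Since $B_\lambda\le2\varepsilon$, the right side of (5) is at least $e^\Gamma$, where
$$\Gamma=\frac{t(t+\varepsilon)}{2\sigma^2}-2t.$$
For $y\le-\xi$ we have $h(y)\le h(y+\xi)$. Hence
$$I\le1+\int_{-\xi}^\infty e^{E(y)}\,dy,\qquad E(y)=(\lambda-1)\big(U(y+\xi)-U(y)\big)-U(y).$$
We show that the last integral is $o(e^\Gamma)$ as $t\to\infty$.

The asymptotics of $U$ and $U'$, together with $(\lambda-1)\xi\le t$, give
$$E(y)\le\sigma^{-2}(1.05\,ty-0.475\,y^2)+O(t)\qquad(y\ge-\xi).$$
So the region outside $[t/2,2t]$ contributes at most $\exp(0.41\,t^2/\sigma^2+O(t))=o(e^\Gamma)$.

Now let $y=t+v\in[t/2,2t]$, and put $d=\zeta(y+\xi)-\zeta(y)$. Completing the square gives
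$$2\sigma^2E(y)=\lambda(\lambda-1)d^2-\big(\zeta(y)-(\lambda-1)d\big)^2.$$
We have $\xi=\int_t^{t+\varepsilon}\psi=\varepsilon(1-1/t+O(t^{-2}))$ and $\zeta'(y)=1-(2\sigma^2-1)/y-y^{-3/2}$. Therefore
$$d=\varepsilon\left(1-\frac{2\sigma^2}{t}-y^{-3/2}+O\Big(\frac{1+|v|}{t^2}\Big)\right).$$
Using $\lambda(\lambda-1)\varepsilon^2=t(t+\varepsilon)$ and $y^{-3/2}\ge t^{-3/2}/3$, we get
$$\frac{\lambda(\lambda-1)d^2}{2\sigma^2}\le\Gamma-\frac{\sqrt t}{3\sigma^2}+O(1+|v|),\qquad \zeta(y)-(\lambda-1)d=v+O(\log t).$$
It follows that
$$E(y)\le\Gamma-\frac{\sqrt t}{3\sigma^2}-\frac{v^2}{8\sigma^2}+O(\log^2t).$$
This region also contributes $o(e^\Gamma)$. Thus (5) holds for all $t\ge t_0$, where $t_0$ does not depend on $W$.

**Low orders.** Suppose $t\le t_0$, and let $\Delta(y)=\log(h(y)/h(y+\xi))$. Comparing power series gives
$$e^{\lambda\Delta}-1-\lambda(e^\Delta-1)\le\tfrac12\lambda(\lambda-1)\Delta^2e^{\lambda|\Delta|}.$$
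The integral of the left side against $h(y+\xi)$ is $I-1$.

On $[-W,-\xi]$ we have $\Delta=0$. At distance $r$ from this interval,
$$|\Delta|\le C\xi(1+r),\qquad h(y+\xi)\le(C/W)\,e^{-r^2/C},$$
with $C$ independent of $W$. Also $\lambda\xi\le t_0+\varepsilon$. Hence $I-1\le C'\lambda(\lambda-1)\xi^2/W$, with $C'$ independent of $W$. Choose $W\ge C'/\kappa$. Then (4) gives (5).

**Utility and runtime.** Fix $y_1\ge1$ beyond which $U'\ge1$. Let $y_*$ be the least $y\ge y_1$ with $U(y)\ge L+1$. Inverting $\zeta$ gives
$$y_*\le\sigma\sqrt{2L}+(\sigma^2-\tfrac12)\log L+O(1).$$
There is a constant $C$ such that $U'\le Cy_*$ on $(-\infty,y_*]$. Set $\mu=(C+1)y_*e^{y_*}/p$. For $y\le y_*$,
$$U(y)\ge U(y_*)-Cy_*(y_*-y),\qquad p\mu e^{-y}\ge(C+1)y_*(y_*-y).$$
Together with $U'\ge1$ beyond $y_*$, this shows that $U(y)+p\mu e^{-y}\ge L+1+|y-y_*|$ for every $y$. Since $h\le e^{-U}$, the failure probability in (1) is at most $2e^{-L-1}\le\beta$. Finally, $\mathbb E e^{-Y}=O(1)$, so the expected number of runs is $O(\mu)=O\big(p^{-1}L^{\sigma^2}e^{\sigma\sqrt{2L}}\big)$. ∎

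*Proof of the upper bound in Theorem 2(b).* Here constants depend only on $\varepsilon$. With probability $\theta=\beta/2$, make no runs and return $\bot$. Otherwise run $A_{\mu,Y}$ with $Y=Y_1+Y_2$, where the summands are independent and defined as follows.

The variable $Y_2$ is a centred Gaussian of constant variance $v$. For a parameter $W\ge2$, the variable $Y_1$ has density $h_1(y)$ proportional to $g(W-|y|)$, where
$$g(r)=r^2\ \ (r\ge1),\qquad g(r)=e^{2(r-1)}\ \ (r\le1).$$
By postprocessing, $D_\lambda(Y\|Y-\xi)$ is at most the corresponding divergence for either summand.

For $\lambda\ge2$, Lemma 9(c) and the monotonicity of $\rho_*(s)/s^2$ give $B_\lambda/\lambda\le\rho_*(\sqrt2\,\varepsilon)/2<\rho_*$. Choose $v$ so that $\varepsilon^2/(2v)$ is at most this gap. Lemma 6 and joint convexity then handle all these orders.

For $\lambda\le2$ we use $Y_1$. Its normalizing constant is $\Theta(W^3)$, and $(\log g)'(r)=2/\max(r,1)$. So for $0\le\xi\le\varepsilon$,
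$$D_2(Y_1\|Y_1-\xi)\le\int h_1(y)\Big(\frac{h_1(y-\xi)}{h_1(y)}-1\Big)^2dy\le\frac{C}{W^3}\int\frac{g(W-|y|)}{\max(W-|y|,1)^2}\,dy\le\frac{C'}{W^2}.$$
Put $u=(\lambda-1)(\lambda\rho_*+C'/W^2)$. By Lemma 6, Lemma 9(c) and joint convexity, the tuner satisfies
$$(\lambda-1)D_\lambda\le\log\big(\theta+(1-\theta)e^u\big)\le u-\theta(1-e^{-u})\le u-\theta(\lambda-1)(1-e^{-\rho_*}).$$
The last step uses $u\ge(\lambda-1)\rho_*$, $\lambda\le 2$ and concavity. Take $W=C''/\sqrt\beta$ with $C''$ large. The right side is then at most $\lambda(\lambda-1)\rho_*$, as required.

Enlarging $C''$ if necessary, $\Pr[Y>2W]\le O(W^{-3})+v/W^2\le\beta/4$. With $\mu=p^{-1}e^{2W}\log(4/\beta)$, the total failure probability is at most $\theta+\beta/4+\beta/4=\beta$. The expected number of runs is $O(\mu e^W)=p^{-1}\exp(O(\beta^{-1/2}))$. ∎

## C Negative Results for All Black-Box Tuners

### C.1 Hidden Labels

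*Proof of Lemma 7.* Let $N$ be large. Datasets lie in $\{0,1\}^N$. An output is either a pair $(s,\omega)\in\mathcal S\times[2N]$, with score $s$ and *token* $\omega$, or a junk symbol whose score is below all of $\mathcal S$. Let
$$g(d)=\frac{1}{1+e^{\varepsilon(d-\sqrt N)}}.$$
Changing $d$ by one changes each of $g(d)$ and $1-g(d)$ by a factor of at most $e^\varepsilon$.

**Definition of $a_q$.** For a dataset $x$, define a reference algorithm $R_{x,q}$. On an input at Hamming distance $d$ from $x$, it returns junk with probability $1-g(d)$. Otherwise it returns $s\sim q$ with a uniform token. This algorithm is $\varepsilon$-DP.

Draw $x$ uniformly and run the tuner on $x$ with oracle $R_{x,q}$. Let $a_q^N$ be the law of the returned score, counting junk as $\bot$. Let $a_q$ be the limit of $a_q^N$ along a fixed nonprincipal ultrafilter. (Each application below involves finitely many $q$, so a common subsequence would also do.)

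Each call has score $s$ with conditional probability at most $q(s)$. So the expected number of such answers is at most $Tq(s)$, which gives (a). Since $g(0)\to1$, the tuner's utility guarantee gives (b).

**The hard algorithm.** For (c), fix a dataset $x$, a coordinate $i$, and a bijection $\pi:\{0,1\}\times[N]\to[2N]$. Define $Q_{x,i,\pi}(z)$ as follows.

1. Let $d$ count the coordinates other than $i$ at which $z$ and $x$ differ. Return junk with probability $1-g(d)$.
2. Otherwise draw $(s,b)$ from $P$ if $z_i=x_i$, and from $P'$ if not.
3. Return $(s,\pi(b,w))$, with $w$ uniform on $[N]$.

Coordinate $i$ affects only step 2, and the other coordinates affect only step 1. So this algorithm is $\varepsilon$-DP.

Let $x'$ be $x$ with coordinate $i$ flipped. Run the tuner on $x$ and on $x'$, and use $\pi^{-1}$ to decode each result into $(s,b)$ or $\bot$, again counting junk as $\bot$. The two decoded laws have divergence at most $\varepsilon'$ in both directions. By joint convexity, this remains true after averaging over uniform, independent $x,i,\pi$.

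**Comparison with the reference algorithm.** Consider an ideal experiment in which the tuner runs on $x$ with oracle $R_{x,q}$. Each non-junk answer receives an independent label from $P(\cdot\mid s)$, which the tuner does not see. The coordinate $i$ is drawn independently.

Couple this with the real experiment on $x$, call by call, sampling $\pi$ lazily. A query with $z_i=x_i$ has the same junk probability and the same law of $(s,b)$ in both experiments. If $w$ has not occurred before, the real token is uniform among unused tokens, whatever the label. So the experiments agree unless one of the following happens.

- The tuner makes more than $N^{1/4}$ calls. This has probability at most $TN^{-1/4}$. The remaining events refer to the first $N^{1/4}$ calls.
- A value of $w$ or an ideal token repeats. This has probability $O(N^{-1/2})$.
- A query within distance $2\sqrt N$ of $x$ differs from $x$ at $i$. In the ideal experiment $i$ is independent of the queries, so this has probability at most $2N^{-1/4}$.
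- A more distant query receives a non-junk answer in either experiment. This has probability at most $2N^{1/4}e^{-\varepsilon(\sqrt N-1)}$.

All four bounds tend to zero. So the averaged decoded law on $x$ converges to $\hat P$ along the ultrafilter. The pair $(x',i)$ is also uniform, and the same argument shows that the law on $x'$ converges to $\hat P'$. Lower semicontinuity gives (c). ∎

### C.2 The Limit on Privacy

*Proof of Theorem 5.* Write $\xi=\xi_\lambda$. Let $G$ be an integer random variable with $\Pr[G=j]\propto e^{-\xi|j|}$. Then $\Pr[G\ge1]=1/(1+e^\xi)>p$. Let $d\ge1$ be the largest integer with $\Pr[G\ge d]>p$, and set
$$n=1+\lceil\log(8pT)/\xi\rceil.$$
For $0\le k\le n$, let $q_k$ be the law of $k+G$ clipped to $\mathcal S=\{0,\dots,n+d\}$. Write $a_k=a_{q_k}$.

Fix $1\le k\le n$. The ratio $q_{k-1}(s)/q_k(s)$ is $e^{-\xi}$ for $s\ge k$ and $e^\xi$ for $s<k$. Let $P$ and $P'$ have score marginals $q_k$ and $q_{k-1}$. At scores $s\ge k$, give them the label laws $H$ and $H'$ of Lemma 9(b). At other scores, let the label be $0$. Then $P'/P\in\{e^{-\varepsilon},e^\varepsilon,e^\xi\}$, so Lemma 7(c) applies. With Jensen's inequality it gives
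$$\varepsilon'\ge\frac1{\lambda-1}\log\mathop{\mathbb E}_{s\sim a_{k-1}}\left[\Big(\frac{a_{k-1}(s)}{a_k(s)}\Big)^{\lambda-1}e^{(\lambda-1)B_\lambda\mathbf 1[s\ge k]}\right]\ge D_1(a_{k-1}\|a_k)+a_{k-1}(\ge k)\,B_\lambda .$$
Here $\bot$ counts as below every score. By Lemma 7(b), $a_{k-1}(\ge k)\ge1-\beta$. Hence
$$\|\sqrt{a_{k-1}}-\sqrt{a_k}\|_2^2\le\varepsilon'-(1-\beta)B_\lambda.$$

Now consider the top score $n+d$. We have $q_n(n+d)>p$ and $q_0(n+d)\le pe^{-\xi(n-1)}\le1/(8T)$. So Lemma 7 gives $a_n(n+d)\ge1/2$ and $a_0(n+d)\le1/8$. By the triangle inequality,
$$\frac1{\sqrt8}\le\|\sqrt{a_0}-\sqrt{a_n}\|_2\le n\sqrt{\varepsilon'-(1-\beta)B_\lambda}.$$
Finally, $n\le2+\log(8pT)/\xi$. ∎

*Proof of Theorem 2(c) and the lower bound in Theorem 2(b).* Put $\varepsilon'=\rho\lambda$ in Theorem 5 and let $\lambda\downarrow1$. This gives
$$\rho\ge(1-\beta)\rho_*+\frac18\left(2+\frac{\log(8pT)}{\Psi(\varepsilon)}\right)^{-2}.$$
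No finite $T$ satisfies this when $\rho\le(1-\beta)\rho_*$, which proves (c). When $\rho=\rho_*$, it gives $\log(8pT)\ge\Psi(\varepsilon)\big((8\beta\rho_*)^{-1/2}-2\big)$. ∎

### C.3 The Limit on Runtime

*Proof of the lower bounds in Theorem 2(a) and Corollary 3.* Fix a $\rho$-zCDP $(p,\beta,T)$-tuner. Constants depend only on $\sigma$ and an upper bound for $\varepsilon$.

**A score that is returned often.** Let $n=\lceil\log(8pT)\rceil$ and $\mathcal S=\{0,\dots,n+1\}$. Set $q_0(s)=2pe^{1-s}$ for $s\ge1$, and put the remaining mass on $0$.

Lemma 7 gives $a_{q_0}(\ge1)\ge1/2$ and $a_{q_0}(n+1)\le2pTe^{-n}\le1/4$. So the scores $1,\dots,n$ have total probability at least $1/4$, and some $j\in[n]$ has $a_{q_0}(j)\ge2^{j-n}/8$. For a large enough constant $C_0\ge2$, it follows that
$$a_{q_0}(j)\ge e^{-z_0^2/(2\sigma^2)},\qquad z_0=C_0+\tfrac12(n-j).$$

Let $k=\lceil j/\varepsilon\rceil$, and define
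$$z_{i+1}=z_i+\varepsilon\big(1-2\sigma^2/z_i+z_i^{-3/2}\big).\tag{6}$$
Take $C_0$ large enough that every increment lies in $[\varepsilon/2,\varepsilon]$. We construct $q_1,\dots,q_k$ such that
$$q_i(j+1)=2pe^{i\varepsilon-j},\qquad a_{q_i}(j)\ge e^{-z_i^2/(2\sigma^2)}.\tag{7}$$

**One step.** Suppose $q_i$ has been constructed for some $i<k$, and write $z=z_i$. Let $P$ have score marginal $q_i$. At score $j$, its label is $1$ with probability $1/z$. At all other scores, its label is $0$. Obtain $P'$ from $P$ as follows.

- Multiply the mass of $(j,1)$ by $e^{-\varepsilon}$.
- Multiply the masses of $(j,0)$ and $(j+1,0)$ by $e^\varepsilon$.
- Remove the net added mass from $(0,0)$.

Let $q_{i+1}$ be the score marginal of $P'$.

We check that this pair is admissible. Since $i\varepsilon<j$, the scores $j$ and $j+1$ have total $q_i$-mass at most $2p(e+1)<8p$. The other positive scores have total mass less than $4p$, so $q_i(0)\ge1-12p$. The removed mass is nonnegative because $z\ge2$. Because $p\le e^{-\varepsilon}/20$, it is at most
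$$8p(e^\varepsilon-1)\le(1-12p)(1-e^{-\varepsilon}).$$
Thus $e^{-\varepsilon}P\le P'\le e^\varepsilon P$.

By the weighted AM–GM inequality,
$$P'(1\mid j)=\frac{z^{-1}e^{-\varepsilon}}{z^{-1}e^{-\varepsilon}+(1-z^{-1})e^\varepsilon}\le z^{-1}e^{-2\varepsilon(1-1/z)}.$$
By (7), $\hat P(j,1)\ge e^{-V}$ with $V=z^2/(2\sigma^2)+\log z$. Lemma 7(c) and Lemma 8 give
$$a_{q_{i+1}}(j)\,P'(1\mid j)\ge\exp\big(-(\sqrt V+\sqrt\rho)^2\big).$$
Combining the last two displays and using $2\sigma^2\rho=\varepsilon^2$,
$$\begin{aligned}
2\sigma^2\log\frac1{a_{q_{i+1}}(j)}&\le z^2+\varepsilon^2+2\varepsilon\sqrt{z^2+2\sigma^2\log z}-4\sigma^2\varepsilon(1-1/z)\\
&\le(z+\varepsilon)^2-4\sigma^2\varepsilon+O\Big(\frac{\varepsilon\log z}{z}\Big).
\end{aligned}$$
The square root of the last expression is at most $z+\varepsilon\big(1-2\sigma^2/z+O(z^{-2}\log z)\big)$. For large $C_0$, this is at most $z_{i+1}$. This proves (7) for $i+1$.

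**Counting the steps.** At the end, $q_k(j+1)\ge2p$, so Lemma 7(b) gives $a_{q_k}(j)\le\beta$. By (7), $z_k\ge\sigma\sqrt{2L}$.

The bounds on the increments give $z_0+i\varepsilon/2\le z_i\le z_0+i\varepsilon$. Hence
$$\sum_{i<k}\frac{\varepsilon}{z_i}\ge\log\frac{z_0+k\varepsilon}{z_0}\ge\log\frac{z_k}{z_0},\qquad \sum_{i<k}\varepsilon z_i^{-3/2}\le\varepsilon+4.$$
Summing (6) and using $k\varepsilon\le j+\varepsilon$,
$$z_k+2\sigma^2\log z_k\le z_0+2\sigma^2\log z_0+j+O(1)\le n+O(1).$$
The last step holds because $z_0=C_0+(n-j)/2$ and $2\sigma^2\log z_0\le(n-j)/2+O(1)$. Substituting $z_k\ge\sigma\sqrt{2L}$ and $n\le\log(8pT)+1$ gives
$$\log(pT)\ge\sigma\sqrt{2L}+\sigma^2\log L-O(1).\qquad∎$$
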